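# A short proof of the limit law for the largest entry of sample correlation matrices from a 1-dependent normal population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a $p$-dimensional normal population in which adjacent coordinates have correlation $\rho_n$, with $\sup_n|\rho_n|<1/2$, and all other pairs are uncorrelated. Suppose that $p\to\infty$ and $\log p=o(n^{1/3})$. We give a short, self-contained proof of the limit theorems of Zhang, Zhang and Ding for the largest sample correlation, with one necessary correction. Their statement is false in general at the critical value $\lim\rho_n\sqrt{n/\log p}=2-\sqrt2$, and we determine the correct behavior there. The proof expresses each sample correlation exactly through two variables with a beta-type law that does not depend on $\rho_n$. It also shows that the maxima over adjacent and non-adjacent pairs are asymptotically independent.

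*2020 Mathematics Subject Classification.* 62E20, 62H10, 60F05.

*Keywords.* Sample correlation matrix; extreme-value distribution; 1-dependence; beta distribution.

## 1. Introduction

The largest sample correlation is a standard statistic for testing a covariance structure when the dimension far exceeds the sample size. Its limit laws are simple to state, but under dependence their proofs are usually long. This paper gives an elementary treatment of the 1-dependent normal population.

Let $\mathcal M_{n,p}$ be an $n\times p$ data matrix, and let $\hat\rho_{ij}$ be the Pearson correlation of its $i$-th and $j$-th columns. Put
$$
L_{n1}=\max_{j-i\ge2}\hat\rho_{ij},\qquad L_{n2}=\max_{j-i=1}\hat\rho_{ij},\qquad L_n=\max\{L_{n1},L_{n2}\}.
$$

For independent entries and $p$ proportional to $n$, Jiang [8] found the extreme-value limit of $\max_{i<j}|\hat\rho_{ij}|$. In the ultra-high-dimensional case, Cai and Jiang [4] treated banded normal populations with the maximum taken outside the band. Boucher, Chauveau and Zani [3] added a second band of correlations asymptotic to $c\sqrt{(\log p)/n}$, with $|c|<2-\sqrt2$.

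Jiang and Pham [9] studied the AR(1) population. They found a phase transition at $2-\sqrt2$, with a maximum of two independent Gumbel variables as the critical limit. Heiny, Jiang, Pham and Qi [7] gave shorter proofs of known results for equi-correlated populations. Both papers apply a high-dimensional central limit theorem and assume $\log p=o(n^{1/5})$ for these results.

The 1-dependent population was studied by Zhang, Zhang and Ding [11] for $\log p=o(n^{1/3})$. Their proof takes up most of a 28-page paper. It uses the Chen–Stein theorem, two moderate deviation theorems and a proposition from [4], and it carries out three separate Poisson approximations.

Our proof uses none of these results. One algebraic identity (Lemma 2.1) reduces all sample correlations to variables with the same explicit density. One Chernoff bound handles all dependent pairs of exceedances. The phase transition then follows from a single joint limit theorem.

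The ingredients have classical sources. The variable $T_\alpha$ below is the pivot for the intraclass correlation, whose law goes back to Fisher [6]. The passage to sums and differences is as in Pitman [10]. Cai and Jiang [5] used an exact density in place of moderate deviations when the columns are independent. Lemma 2.3 is a variant of a special case of the bound of Arratia, Goldstein and Gordon [1]. We prove it by adding one event at a time, in the spirit of Boppana and Spencer [2].

Throughout, $m=n-1$ and $\ell=\log p$. Limits are taken as $n\to\infty$, and $C$ is an absolute constant that may change from line to line.

Section 2 contains three tools and two propositions, and Section 3 deduces the theorems. Section 4 records a test. Section 5 proves the joint tail bound used in Section 2.

**Assumption 1.1.** *The rows of $\mathcal M_{n,p}$ are i.i.d. $N_p(\boldsymbol\mu,\boldsymbol R)$, where $\boldsymbol\mu$ is arbitrary, $R_{ii}=1$, $R_{ij}=\rho_n$ for $|i-j|=1$, and $R_{ij}=0$ for $|i-j|\ge2$. Moreover, $\delta:=1-2\sup_n|\rho_n|>0$.*

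**Assumption 1.2.** *$p=p_n\to\infty$ and $\log p=o(n^{1/3})$.*

Let $\xi,\xi_1,\xi_2$ be independent, each with distribution function
$$
F(x)=\exp\Big(-\frac{e^{-x/2}}{4\sqrt{2\pi}}\Big).
$$
Define
$$
\mu_1=2\sqrt\ell-\frac{\log\ell}{4\sqrt\ell},\qquad
\nu=\sqrt{2\ell}-\frac{\log\ell-\log8}{2\sqrt{2\ell}},\qquad
\mu_2=\nu+\frac{\rho_n\sqrt m}{1-\rho_n^2},
$$
$$
W_{n1}=4\sqrt\ell\,\big(\sqrt m\,L_{n1}-\mu_1\big),\qquad
W_{n2}=2\sqrt{2\ell}\,\Big(\frac{\sqrt m\,L_{n2}}{1-\rho_n^2}-\mu_2\Big),
$$
and
$$
\gamma_n=4\rho_n\sqrt{m\ell}-4(2-\sqrt2)\ell-(\sqrt2-1)\log\ell+\sqrt2\log8 .
$$

**Theorem 1.3.** *Under Assumptions 1.1 and 1.2, $(W_{n1},W_{n2})\xrightarrow{d}(\xi_1,\xi_2)$.*

**Theorem 1.4.** *Let Assumptions 1.1 and 1.2 hold, and let $\rho_n\sqrt{n/\ell}\to\lambda\in[-\infty,\infty]$.*

*(i) If $\lambda<2-\sqrt2$, or if $\lambda=2-\sqrt2$ and $\gamma_n\to-\infty$, then*
$$
4\sqrt\ell\,\big(\sqrt m\,L_n-\mu_1\big)\xrightarrow{d}\xi. \tag{1}
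$$

*(ii) If $\lambda>2-\sqrt2$, or if $\lambda=2-\sqrt2$ and $\gamma_n\to+\infty$, then*
$$
2\sqrt{2\ell}\,\Big(\frac{\sqrt m\,L_n}{1-\rho_n^2}-\mu_2\Big)\xrightarrow{d}\xi,
$$
*and the left side of (1) tends to $+\infty$ in probability.*

*(iii) If $\lambda=2-\sqrt2$ and $\gamma_n\to\gamma\in\mathbb R$, then the left side of (1) converges in distribution to $\max\{\xi_1,\gamma+\sqrt2\,\xi_2\}$.*

**Remark 1.5.** The two marginal limits in Theorem 1.3 are Theorem 1.6 of [11]. For $\lambda\ne2-\sqrt2$, Theorem 1.4 gives Theorem 1.7 of [11].

The latter also asserts (1) whenever $\lambda=2-\sqrt2$, and **that assertion is false**. Take $p=n$ and, for large $n$,
$$
\rho_n=\frac{(2-\sqrt2)\sqrt\ell+1}{\sqrt m}.
$$
Then $\lambda=2-\sqrt2$ and $\gamma_n\sim4\sqrt\ell$, so the left side of (1) diverges by (ii). The step of [11] that fails for this sequence is the display following (43).

At $\lambda=2-\sqrt2$, (1) holds if and only if $\gamma_n\to-\infty$, since otherwise (ii) or (iii) applies along a subsequence. The three critical cases are the analogue of [9, Theorem 2].

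**Remark 1.6.** The proofs use Assumption 1.2 only through $p\to\infty$, $\ell^2=o(n)$ and $\rho_n^2\ell^3=o(n)$. Both theorems therefore hold under these weaker growth conditions.

The laws of large numbers in [11] are unaffected by the correction.

**Corollary 1.7.** *Under Assumptions 1.1 and 1.2,*
$$
\sqrt{\frac m\ell}\,L_{n1}\xrightarrow{P}2,\qquad \sqrt{\frac m\ell}\,\frac{L_{n2}-\rho_n}{1-\rho_n^2}\xrightarrow{P}\sqrt2 .
$$
*If also $\rho_n\sqrt{n/\ell}\to\lambda$, then $L_n$ may replace $L_{n1}$ when $\lambda\le2-\sqrt2$, and may replace $L_{n2}$ when $\lambda>2-\sqrt2$.*

## 2. Auxiliary Results

We first remove the sample means by Helmert's transformation. Let $H$ be an $m\times n$ matrix whose rows form an orthonormal basis of $(1,\dots,1)^\perp$. The rows of $H\mathcal M_{n,p}$ are i.i.d. $N_p(\boldsymbol0,\boldsymbol R)$. Call its columns $V_1,\dots,V_p$. Since $H^\top H$ is the centering projection,
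$$
\hat\rho_{ij}=\frac{\langle V_i,V_j\rangle}{\|V_i\|\,\|V_j\|}.
$$

Let $I_1$ and $I_2$ be the sets of non-adjacent and adjacent pairs in $\{1,\dots,p\}$, respectively. For a pair $\alpha=\{i,j\}$ with $i<j$, write $\hat\rho_\alpha=\hat\rho_{ij}$ and $r_\alpha=R_{ij}$. The vectors
$$
U_\alpha^\pm=\frac{V_i\pm V_j}{\sqrt{2(1\pm r_\alpha)}}
$$
are independent standard normal vectors in $\mathbb R^m$. Set
$$
S_\alpha=\frac{\|U_\alpha^+\|^2+\|U_\alpha^-\|^2}2,\qquad
T_\alpha=\frac{\|U_\alpha^+\|^2-\|U_\alpha^-\|^2}{2S_\alpha},\qquad
\widetilde T_\alpha=\frac{\langle U_\alpha^+,U_\alpha^-\rangle}{S_\alpha}.
$$

### 2.1. Some Technical Tools

**Lemma 2.1.** *For every pair $\alpha$,*
$$
\hat\rho_\alpha=\frac{r_\alpha+T_\alpha}{\sqrt{(1+r_\alpha T_\alpha)^2-(1-r_\alpha^2)\widetilde T_\alpha^{\,2}}}.
$$

*Proof.* Drop the subscript $\alpha$. The vectors $V_i,V_j$ equal $\sqrt{(1+r)/2}\,U^+\pm\sqrt{(1-r)/2}\,U^-$, and $\|U^\pm\|^2=S(1\pm T)$. Hence $\langle V_i,V_j\rangle=S(r+T)$, while $\|V_i\|^2,\|V_j\|^2$ equal $S\big(1+rT\pm\sqrt{1-r^2}\,\widetilde T\big)$. □

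**Lemma 2.2.** *All the variables $T_\alpha$ and $\widetilde T_\alpha$ have the same symmetric law. If $z\to\infty$ and $z^4=o(m)$, then*
$$
P(\sqrt m\,T_\alpha>z)\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z}.
$$

*Proof.* Replacing $U_\alpha^\pm$ by $(U_\alpha^+\pm U_\alpha^-)/\sqrt2$ preserves their joint law and turns $T_\alpha$ into $\widetilde T_\alpha$. Since $\|U_\alpha^\pm\|^2$ are independent $\chi^2_m$ variables, $(1+T_\alpha)/2$ is $\mathrm{Beta}(m/2,m/2)$. So $T_\alpha$ has density $c_m(1-u^2)^{m/2-1}$ on $(-1,1)$, where
$$
c_m=\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)}\sim\sqrt{\frac m{2\pi}}.
$$
Now
$$
-\frac{d}{du}\,\frac{(1-u^2)^{m/2}}{mu}=(1-u^2)^{m/2-1}\Big(1+\frac{1-u^2}{mu^2}\Big),
$$
and the last factor lies in $[1,1+z^{-2}]$ for $z/\sqrt m\le u\le1$. Integrating over this interval gives
$$
P(\sqrt m\,T_\alpha>z)\sim \frac{c_m}{z\sqrt m}\Big(1-\frac{z^2}m\Big)^{m/2}=\frac{c_m}{z\sqrt m}\,e^{-z^2/2+O(z^4/m)}.\qquad\square
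$$

**Lemma 2.3.** *Let $A_1,\dots,A_N$ be events with probabilities $q_1,\dots,q_N$, indexed by the vertices of a graph. Write $j\sim k$ for neighbors. Suppose that each $A_k$ is independent of $\sigma(A_j:j\ne k,\ j\not\sim k)$. Then*
$$
\Big|P\Big(\bigcap_kA_k^c\Big)-\prod_k(1-q_k)\Big|\le\sum_{j<k,\ j\sim k}\big(P(A_j\cap A_k)+q_jq_k\big).
$$

*Proof.* Let
$$
E_k=\bigcap_{j\le k}A_j^c,\qquad G_k=\bigcap_{j<k,\ j\not\sim k}A_j^c,\qquad D_k=G_k\setminus E_{k-1}\subset\bigcup_{j<k,\ j\sim k}A_j .
$$
Since $E_{k-1}\subset G_k$ and $A_k$ is independent of $G_k$,
$$
P(E_k)-(1-q_k)P(E_{k-1})=q_kP(E_{k-1})-P(A_k\cap E_{k-1})=P(A_k\cap D_k)-q_kP(D_k).
$$
In absolute value this is at most the sum of $P(A_j\cap A_k)+q_jq_k$ over the neighbors $j<k$ of $k$. The claim follows by induction on $k$. □

### 2.2. Two Propositions

Assumptions 1.1 and 1.2 are in force from now on. The first proposition replaces the sample correlations by the variables $T_\alpha$.

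**Proposition 2.4.** *We have*
$$
\sqrt{m\ell}\,\max_\alpha\Big|\frac{\hat\rho_\alpha-r_\alpha}{1-r_\alpha^2}-T_\alpha\Big|\xrightarrow{P}0 .
$$

*Proof.* Let $\varepsilon=3\sqrt{\ell/m}$, which tends to $0$. By Lemma 2.2 and the union bound, all $|T_\alpha|$ and $|\widetilde T_\alpha|$ are at most $\varepsilon$, except on an event of probability $O(p^2\cdot p^{-9/2})$. Outside that event Lemma 2.1 gives, uniformly in $\alpha$,
$$
\hat\rho_\alpha=(r_\alpha+T_\alpha)\big(1-r_\alpha T_\alpha+O(\varepsilon^2)\big)
=r_\alpha+(1-r_\alpha^2)T_\alpha+O(|\rho_n|\varepsilon^2+\varepsilon^3).
$$
Finally, $1-r_\alpha^2\ge3/4$ and
$$
\sqrt{m\ell}\,(|\rho_n|\varepsilon^2+\varepsilon^3)=9|\rho_n|\sqrt{\ell^3/m}+27\ell^2/m\to0.\qquad\square
$$

The second proposition gives the joint limit of the two maxima of the $T_\alpha$.

**Proposition 2.5.** *Fix $x_1,x_2\in\mathbb R$ and define $t_\alpha$ by*
$$
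\sqrt m\,t_\alpha=\mu_1+\frac{x_1}{4\sqrt\ell}\quad(\alpha\in I_1),\qquad
\sqrt m\,t_\alpha=\nu+\frac{x_2}{2\sqrt{2\ell}}\quad(\alpha\in I_2).
$$
*Then $P(T_\alpha\le t_\alpha\text{ for all }\alpha)\to F(x_1)F(x_2)$.*

*Proof.* Let $A_\alpha=\{T_\alpha>t_\alpha\}$ and $q_\alpha=P(A_\alpha)$. Squaring the thresholds and applying Lemma 2.2, we get
$$
\begin{aligned}
mt_\alpha^2&=4\ell-\log\ell+x_1+o(1), & q_\alpha&\sim\frac2{p^2}\cdot\frac{e^{-x_1/2}}{4\sqrt{2\pi}} &&(\alpha\in I_1),\\
mt_\alpha^2&=2\ell-\log\ell+\log8+x_2+o(1),\quad & q_\alpha&\sim\frac1p\cdot\frac{e^{-x_2/2}}{4\sqrt{2\pi}} &&(\alpha\in I_2).
\end{aligned}\tag{2}
$$
Since $|I_1|\sim p^2/2$ and $|I_2|\sim p$, it follows that $\prod_\alpha(1-q_\alpha)\to F(x_1)F(x_2)$.

Call distinct pairs $\alpha,\beta$ *neighbors* if $|i-k|\le1$ for some $i\in\alpha$ and $k\in\beta$. The columns indexed by $\alpha$ are independent of the family of all columns at distance at least $2$ from $\alpha$. So Lemma 2.3 applies, and it remains to show that its error term tends to $0$.

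A *block* of a finite set $B$ of integers is a maximal run of consecutive elements of $B$. Let $b(B)$ be the number of blocks. The following bound is proved in Section 5.

**Lemma 2.6.** *Uniformly over neighbors $\alpha,\beta$,*
$$
P(A_\alpha\cap A_\beta)+q_\alpha q_\beta\le p^{-b(\alpha\cup\beta)-\delta^2/2+o(1)}.
$$

The set $\alpha\cup\beta$ has at most four elements, and it is determined by the left endpoints and lengths of its blocks. Hence, for each $c\le4$, at most $Cp^c$ choices of $(\alpha,\beta)$ have $b(\alpha\cup\beta)=c$. The error term in Lemma 2.3 is therefore at most $p^{-\delta^2/2+o(1)}$, which tends to $0$. □

## 3. Proofs of Main Results

### 3.1. Proof of Theorem 1.3

We have $r_\alpha=0$ on $I_1$ and $r_\alpha=\rho_n$ on $I_2$. So Proposition 2.4 gives
$$
W_{n1}=4\sqrt\ell\,\Big(\sqrt m\max_{\alpha\in I_1}T_\alpha-\mu_1\Big)+o_P(1),\qquad
W_{n2}=2\sqrt{2\ell}\,\Big(\sqrt m\max_{\alpha\in I_2}T_\alpha-\nu\Big)+o_P(1).
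$$
By Proposition 2.5, the two main terms converge jointly to $(\xi_1,\xi_2)$. Slutsky's lemma completes the proof. □

### 3.2. Proofs of Theorem 1.4 and Corollary 1.7

Put $a_n=\sqrt2\,(1-\rho_n^2)\in[1,\sqrt2]$ and $g_n=4\sqrt\ell\,\big((1-\rho_n^2)\mu_2-\mu_1\big)$. From $L_n=\max\{L_{n1},L_{n2}\}$ we obtain the identities
$$
\begin{aligned}
4\sqrt\ell\,\big(\sqrt m\,L_n-\mu_1\big)&=\max\{W_{n1},\ g_n+a_nW_{n2}\},\\
2\sqrt{2\ell}\,\Big(\frac{\sqrt m\,L_n}{1-\rho_n^2}-\mu_2\Big)&=\max\Big\{\frac{W_{n1}-g_n}{a_n},\ W_{n2}\Big\}.
\end{aligned}\tag{3}
$$
The definitions give
$$
g_n=\gamma_n-4\rho_n^2\nu\sqrt\ell=\gamma_n+O(\rho_n^2\ell),\qquad \frac{\gamma_n}{4\ell}\to\lambda-(2-\sqrt2).
$$
The error $O(\rho_n^2\ell)$ is always $O(\ell)$. When $\lambda$ is finite, it is $O(\ell^2/n)=o(1)$, and also $a_n\to\sqrt2$.

Thus $g_n$ tends to $-\infty$, $+\infty$ and $\gamma$ in cases (i), (ii) and (iii), respectively. Theorem 1.4 now follows from (3) and Theorem 1.3.

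For Corollary 1.7, divide $W_{n1}$, $W_{n2}$ and the identities (3) by $4\ell$. Then use the tightness of $(W_{n1},W_{n2})$ and the limit $g_n/(4\ell)\to\lambda-(2-\sqrt2)$. □

## 4. Testing the covariance structure

Consider the null hypothesis that a normal population has the correlation matrix $\boldsymbol R$ of Assumption 1.1, with $\rho_n$ specified. The rejection region in [11, Section 4] is chosen according to the value of $\lambda$. Theorem 1.3 removes the need for that choice.

Sample correlations do not depend on the scales of the coordinates. So, under the null hypothesis and Assumption 1.2, $\max\{W_{n1},W_{n2}\}$ has limiting distribution function $F^2$. For $a\in(0,1)$, the region
$$
\Big\{\max\{W_{n1},W_{n2}\}>-\log(8\pi)-2\log\log\frac1{1-a}\Big\}
$$
therefore has asymptotic size $a$, whether or not $\lambda$ exists.

## 5. Proof of Lemma 2.6

Fix neighbors $\alpha,\beta$ and put
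$$
c=b(\alpha\cup\beta),\qquad d=b(\alpha)+b(\beta),\qquad s=(t_\alpha^2+t_\beta^2)^{1/2}.
$$
Some block of $\alpha\cup\beta$ meets both pairs, so $d\ge c+1$. Since $b=2$ on $I_1$ and $b=1$ on $I_2$, (2) gives
$$
ms^2/2=(d+o(1))\ell,\qquad q_\alpha q_\beta=O(p^{-d})=O(p^{-c-1}).
$$
As $\delta\le1$, only $P(A_\alpha\cap A_\beta)$ remains to be bounded. Note that $s\to0$. Take $n$ so large that $t_\alpha,t_\beta>0$ and $s\le1/8$.

*Step 1: a Chernoff bound.* Let $Z=(Z_1,\dots,Z_p)^\top$ be the first row of $H\mathcal M_{n,p}$, and let $u_\alpha^\pm$ be the first coordinates of $U_\alpha^\pm$. For $\alpha=\{i,j\}$ set
$$
y_\alpha=\frac{(u_\alpha^+)^2-(u_\alpha^-)^2}2=\frac{Z_iZ_j-\frac12r_\alpha(Z_i^2+Z_j^2)}{1-r_\alpha^2},\qquad
w_\alpha=\frac{(u_\alpha^+)^2+(u_\alpha^-)^2}2. \tag{4}
$$
Then $Ey_\alpha=0$, $Ey_\alpha^2=1$, $|y_\alpha|\le w_\alpha$, and $w_\alpha$ is standard exponential. The event $A_\alpha$ says that the sum of $y_\alpha-t_\alpha w_\alpha$ over the $m$ rows is positive.

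Let $\kappa\in[0,1]$ satisfy $E(y_\alpha y_\beta)\le\kappa$, and define
$$
Y=\frac{t_\alpha(y_\alpha-t_\alpha w_\alpha)+t_\beta(y_\beta-t_\beta w_\beta)}{1+\kappa}.
$$
On $A_\alpha\cap A_\beta$ the sum of $Y$ over the rows is positive. The rows are i.i.d., so Markov's inequality gives $P(A_\alpha\cap A_\beta)\le(Ee^Y)^m$.

Since $2t_\alpha t_\beta\le s^2$,
$$
EY=-\frac{s^2}{1+\kappa},\qquad
EY^2\le\frac{s^2+2\kappa t_\alpha t_\beta}{(1+\kappa)^2}+Cs^3\le\frac{s^2}{1+\kappa}+Cs^3 .
$$
Also $|Y|\le2s(w_\alpha+w_\beta)$. Convexity of $x^3e^{x/4}$ on $[0,\infty)$ then yields
$$
E\big(|Y|^3e^{|Y|}\big)\le8s^3E\big((2w_\alpha)^3e^{w_\alpha/2}\big)\le Cs^3 .
$$
From $e^Y\le1+Y+Y^2/2+|Y|^3e^{|Y|}$ we conclude that
$$
P(A_\alpha\cap A_\beta)\le\exp\Big(-\frac{ms^2}{2(1+\kappa)}+Cms^3\Big)=p^{-d/(1+\kappa)+o(1)}, \tag{5}
$$
uniformly in $\alpha$, $\beta$ and $\kappa$.

*Step 2: the choice of $\kappa$.* By (5), it suffices to find $\kappa$ as in Step 1 with $d/(1+\kappa)\ge c+\delta^2/2$.

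*Case (i): some block of $\alpha\cup\beta$ meets only one of the two pairs, say $\alpha$.* Another block meets both pairs, so the first block is a single index $i$. If $j$ is the other index of $\alpha$, then $r_\alpha=0$, $y_\alpha=Z_iZ_j$, and $Z_i$ is independent of $(Z_j,y_\beta)$. Hence $E(y_\alpha y_\beta)=0$. Take $\kappa=0$ and use $d\ge c+1$.

*Case (ii): every block of $\alpha\cup\beta$ meets both pairs.* Each block then contains a block of $\alpha$ and a block of $\beta$, so $d\ge2c$.

Write $y_\alpha-y_\beta=Z^\top QZ$ with $Q$ symmetric. Since $\alpha\ne\beta$, (4) shows that four off-diagonal entries of $Q$ have absolute value at least $1/2$. Thus $\operatorname{tr}(Q^2)\ge1$. Every eigenvalue of $\boldsymbol R$ is at least $1-2|\rho_n|\ge\delta$, by Gershgorin's theorem. Computing the trace in an eigenbasis of $\boldsymbol R$, we get
$$
2-2E(y_\alpha y_\beta)=\operatorname{Var}(Z^\top QZ)=2\operatorname{tr}(Q\boldsymbol RQ\boldsymbol R)\ge2\delta^2\operatorname{tr}(Q^2)\ge2\delta^2 .
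$$
So we may take $\kappa=1-\delta^2$, and then
$$
\frac d{1+\kappa}\ge\frac{c}{1-\delta^2/2}\ge c+\frac{\delta^2}2.\qquad\square
$$
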